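# Collapse of Cross-Entropy tuning for tail probabilities of sums of correlated lognormals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Cross-Entropy iteration proposed for tuning variance-scaling importance sampling of the tail of a sum of $d$ correlated lognormals with nonsingular covariance. Each step refits a mean vector and one scale factor to $r$ weighted samples. There is no smoothing and no lower bound on the scale, and batches with fewer than two hits are redrawn. Although only $d+1$ parameters are fitted, the iteration has a phase transition at an exponentially large sample size. For a constant $c_*\in(0.15,0.35)$, defined through the Poisson–Dirichlet law, every $\varepsilon>0$ and all large $d$, the samplers converge to a point mass almost surely if $r\le e^{(c_*-\varepsilon)d}$, and almost never if $r\ge e^{(c_*+\varepsilon)d}$. This holds for every model, threshold and starting point. In every dimension, $2\le r\le(e/2)^{d/2}$ forces collapse. For these small sample sizes and the proposed starting point, every iterate has infinite variance with probability tending to one as the threshold grows. With unlimited samples and $d\ge3$, we determine exactly when the tuning preserves asymptotic optimality. It fails to do so in the three test models on which it was introduced.

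**Keywords:** correlated lognormals, Cross-Entropy method, importance sampling, Lyapunov exponent, Poisson–Dirichlet distribution, rare-event simulation.

## 1 Introduction

We study what the Cross-Entropy (CE) method does to an importance sampler that is already efficient. Let $Y\sim N(\mu,\Sigma)$ in $\mathbb R^d$, put $X_j=e^{Y_j}$ and $S_d=X_1+\dots+X_d$, and let $\alpha(b)=\mathbb P(S_d>b)$. An unbiased estimator $Z_b$ of $\alpha(b)$ is called *asymptotically optimal* if $\log\mathbb EZ_b^2/\log\alpha(b)\to2$ as $b\nearrow\infty$. For crude Monte Carlo the ratio is 1.

Asmussen, Blanchet, Juneja and Rojas-Nandayapa (2011), henceforth ABJR, obtain an asymptotically optimal estimator by sampling from $N(\mu,v\Sigma)$ with $v=v(b)$ large. They then pass this sampler to the CE method (Rubinstein and Kroese, 2004), which repeatedly refits the family $N(\tilde\mu,v\Sigma)$ to $r$ weighted samples. They expect the tuning to reduce the variance, and their experiments agree, but their theorems concern the untuned samplers. We ask where the iteration goes, and whether efficiency survives it.

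The work closest to ours concerns a fixed number of steps. Beh, Shadmi and Simatos (2025) show that CE can succeed with a learning sample of polynomial size in $d$, for probabilities bounded away from zero. Beh, Morio and Simatos (2025) find a phase transition, at polynomial sample sizes, for importance sampling estimates of a conditional covariance matrix. Chan, Glynn and Kroese (2011) give examples in which CE and variance minimization agree asymptotically. Botev, Salomone and MacKinlay (2019) document difficulties with the untuned estimators of ABJR.

Degeneration under repeated refitting is known when there are no likelihood ratios, both in discrete CE optimization (Costa, Jones and Kroese, 2007) and for a Gaussian fitted to its own samples (Shumailov et al., 2024). In our setting the likelihood ratios push the scale back up, and the question is whether they push hard enough. We borrow the use of a strong law for the logarithm of the scale from the analysis of evolution strategies (Auger and Hansen, 2016). The weights behave like those of the random energy model (Derrida, 1981), and their degeneracy within a single step is familiar from particle filtering (Bengtsson, Bickel and Li, 2008).

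Our results are the following.

- Collapse is governed by Lyapunov exponents that depend on $d$ and $r$ alone (Theorem 1).
- When the main exponent is negative and the iteration starts from variance scaling, the first step is fatal with probability tending to one as $b\nearrow\infty$ (Theorem 2).
- The exponents change sign at $r=e^{(c_*+o(1))d}$, for a constant $c_*$ that we identify (Theorem 3).
- With $r=\infty$ and $d\ge3$, asymptotic optimality survives exactly when the dominant marginal is repeated or an explicit inequality holds (Theorem 4).

To our knowledge, no sharp sample-size threshold was known for the long-run behavior of the CE iteration with likelihood ratios.

Section 2 describes the iteration. Section 3 proves the collapse criterion, and Section 4 locates the critical sample size. Section 5 treats unlimited samples, and Section 6 returns to the examples of ABJR.

## 2 The Cross-Entropy Iteration

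Throughout, $d\ge2$, $r\ge2$ and $\Sigma=LL^T$ is nonsingular. We write $\sigma_j^2$ for the variances, $\rho_{ij}$ for the correlations, $\sigma=\max_j\sigma_j$, and $L_j$ for the rows of $L$. Put $Y=\mu+Lx$, so that $x$ is standard normal, and let

$$h(x)=\log\sum_{j=1}^d e^{\mu_j+L_j\cdot x},\qquad A=\{x:h(x)>\log b\}.$$

The gradient of $h$ is a convex combination of the $L_j$, so it is bounded away from zero. The Hessian lies between $0$ and $\sigma^2I$. In particular $A^c$ is convex. In these coordinates the samplers are $N(m,vI)$, where $v=1/(1-\theta)$ in the notation of ABJR. We write $s=\sqrt v$.

**Algorithm 1.** Given $(m_k,v_k)$:

1. Sample $z_1,\dots,z_r$ i.i.d. $N(0,I)$ and put $x_i=m_k+s_kz_i$. Call $x_i$ a *hit* if $x_i\in A$.
2. If there are fewer than two hits, go back to Step 1.
3. With weights $w_i\propto\mathbb I(x_i\in A)\exp(|z_i|^2/2-|x_i|^2/2)$ summing to one, set
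$$m_{k+1}=\sum_iw_ix_i,\qquad v_{k+1}=\frac1d\sum_iw_i|x_i-m_{k+1}|^2 .$$

Step 3 is the weighted maximum likelihood update, which is equation (4) of ABJR after misprints in the normalization and the weights are corrected. Step 2 only helps the algorithm, since the update is undefined with no hit and gives $v_{k+1}=0$ with one hit. ABJR describe the family with $\theta>0$, but the update does not enforce this. We consider lower bounds on $v$ in Section 5.

We say that the iteration *collapses* if $v_k\to0$ and $m_k$ converges. Let $Z_{m,v}$ be the importance sampling estimator of $\alpha(b)$ based on $N(m,vI)$. The next formula extends Proposition 2 of ABJR to a shifted mean.

**Proposition 1.** *If $v\le1/2$, then $\mathbb EZ_{m,v}^2=\infty$. If $v>1/2$ and $\kappa=1/(2v-1)$, then*

$$\mathbb EZ_{m,v}^2=(v^2\kappa)^{d/2}\,e^{\kappa|m|^2}\;\mathbb P\Big(N\big(-\kappa m,\tfrac{1+\kappa}2I\big)\in A\Big).\tag{1}$$

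*Proof.* The second moment is $(v/2\pi)^{d/2}\int_A\exp(-|x|^2+|x-m|^2/2v)\,dx$. For $v\le1/2$ the integrand is at least $e^{-2m\cdot x}$, which is not integrable over any half-space, and $A$ contains a half-space. For $v>1/2$ the exponent equals $\kappa|m|^2-|x+\kappa m|^2/(1+\kappa)$, and $1+\kappa=2v\kappa$. □

For a probability vector $p$, define

$$V(p,z)=\frac1d\min_y\sum_ip_i|z_i-y|^2=\frac1{2d}\sum_{i\ne j}p_ip_j|z_i-z_j|^2 .\tag{2}$$

Then $v_{k+1}=v_kV(w,z)$. Put $\Xi=\max_i|z_i|$ and $\Delta=\min_{i\neq j}|z_i-z_j|$. Two facts follow at once from (2).

**(V1)** Multiplying each weight by a factor in $[e^{-\eta},e^\eta]$ and renormalizing changes $\log V$ by at most $4\eta$.

**(V2)** If at least two weights are positive, and all positive weights are within a factor $e^H$ of each other, then $\Delta^2e^{-H}/(dr^2)\le V\le\Xi^2$.

Finally, put $a=d/2$. The variables $G_i=|z_i|^2/2$ are Gamma$(a)$. Their tail is denoted by $\bar F$, and their hazard rate $\chi$ satisfies

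$$\frac1{\chi(g)}=\int_0^\infty(1+y/g)^{a-1}e^{-y}\,dy .$$

Hence $\chi$ is nondecreasing and

$$1-a/g\le\chi(g)\le1,\qquad \lim_{d\to\infty}\chi(\tau a)=1-1/\tau\quad(\tau>1).\tag{3}$$

## 3 Collapse of the Sampler

At a very small scale the nominal density looks constant, and $A$ looks like a half-space or like the whole space. This suggests the following definitions. For $t\in[0,\infty]$, let $V_t=V(p,z)$ with

$$p_i\propto e^{|z_i|^2/2}\,\mathbb I(z_{i,1}>-t),$$

where $z_{i,1}$ is the first coordinate of $z_i$. Let $\lambda_t$ be the expectation of $\log V_t$, given that at least two of the indicators equal one. It is finite by (V2). Put

$$\lambda=\lambda_\infty,\qquad\lambda_*=\inf_{t\in[0,\infty]}\lambda_t .$$

These numbers depend only on $d$ and $r$.

**Theorem 1.** *For all $\mu$, $\Sigma$, $b>0$ and all starting points $(m_0,v_0)$ with $v_0>0$:*

*(i) If $\lambda<0$, then almost surely $m_k$ converges to a point of $A$ and $k^{-1}\log v_k\to\lambda$.*

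*(ii) If $\lambda>0$, then collapse onto a point of $A$ has probability zero. If $\lambda_*>0$, then collapse has probability zero.*

*Proof.* (i) Let $E$ be the event in question. By Lemmas 1 and 2 below there is $p_0>0$ such that $\mathbb P(E\mid\mathcal F_k)\ge p_0/2$ for all $k\ge1$, where $\mathcal F_k$ is the history up to state $k$. By Lévy's zero–one law, $\mathbb P(E)=1$.

(ii) Average the inequality

$$h(x_i)\le h(m_k)+\nabla h(m_k)\cdot(x_i-m_k)+\sigma^2|x_i-m_k|^2/2$$

over the hits that produced state $k\ge1$, using their weights. This shows that every such state satisfies

$$h(m)\ge\log b-\sigma^2dv/2 .\tag{4}$$

Fix a closed ball $\mathcal C$. Let $\lambda_{\mathcal C}=\lambda$ if $\mathcal C\subset A$, and $\lambda_{\mathcal C}=\lambda_*$ otherwise, and suppose that $\lambda_{\mathcal C}>0$. We claim that there are $\delta>0$ and $C<\infty$ such that

$$\mathbb E\log V(w,z)\ge\lambda_{\mathcal C}/2,\qquad \mathbb E\log^2V(w,z)\le C\tag{5}$$

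for a step from any state with $m\in\mathcal C$, $s\le\delta$ and (4).

To prove the claim, take any sequence of states with $m\in\mathcal C$, (4) and $s\to0$. Along a subsequence, $m$ converges, the direction of $\nabla h(m)$ converges to a unit vector $u$, and

$$\frac{h(m)-\log b}{s|\nabla h(m)|}\to t .$$

By (4) we have $t\in[0,\infty]$, and $t=\infty$ if $\mathcal C\subset A$. By Taylor's formula, the unnormalized weights converge almost surely, up to a common factor, to $e^{|z_i|^2/2}\mathbb I(u\cdot z_i>-t)$. The probability of at least two hits has a limit of at least $1/4$. On that event, (V2) bounds $|\log V|$ by a constant times $1+\Xi^2+|\log\Delta|$, which is square integrable.

Dominated convergence and rotational invariance now give $\mathbb E\log V\to\lambda_t\ge\lambda_{\mathcal C}$, with bounded second moments. So no such sequence can violate (5) for every choice of $\delta$ and $C$, and the claim follows.

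Apply the strong law for martingales to the centered increments of $\log v_k$ made from states with $m\in\mathcal C$ and $s\le\delta$. On the event that the chain eventually stays in this region, it gives $\liminf k^{-1}\log v_k\ge\lambda_{\mathcal C}/2$ almost surely. This contradicts $s_k\le\delta$, so the event is null. A countable family of balls completes the proof. □

The two lemmas concern the set

$$T_\delta=\{(m,v):\ s\le\delta\operatorname{dist}(m,A^c),\ \ s(1+|m|)\le\delta\}.$$

**Lemma 1.** *Let $\lambda<0$ and $\varepsilon>0$. There is $\delta=\delta(\varepsilon,d,r)>0$ such that, from any $(m_0,v_0)\in T_\delta$, with probability at least $1-\varepsilon$ we have $v_k\le1/2$ for all $k$, $m_k\to m_\infty\in A$, and $k^{-1}\log v_k\to\lambda$.*

*Proof.* Let $V^{(k)}$ and $\Xi_k$ be the values of $V_\infty$ and $\Xi$ for the first batch drawn at state $k$. These pairs are i.i.d. By the strong law and the Borel–Cantelli lemma, there is $C\ge1$ such that, with probability at least $1-\varepsilon$,

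$$\Xi_k\le C(k+1),\qquad\prod_{j<k}V^{(j)}\le C^2e^{\lambda k/2}\quad\text{for all }k\ge0,\qquad\frac1k\sum_{j<k}\log V^{(j)}\to\lambda .$$

We work on this event. Put $C_1=eC^2\sum_{j\ge0}(j+1)e^{\lambda j/4}$ and $\delta=1/(4C_1)$. We show by induction that

$$s_k\le eCs_0e^{\lambda k/4}.\tag{6}$$

Suppose that (6) holds up to $k$. Then $\sum_{j\le k}s_j\Xi_j\le C_1s_0$. Each new mean is a convex combination of sampled points. It follows, one step at a time, that the first batches at states $0,\dots,k$ lie within distance $C_1s_0\le\operatorname{dist}(m_0,A^c)/4$ of $m_0$. So all their points are hits, and these batches are accepted.

At state $j$, the logarithm of the $i$-th weight is $|z_i|^2/2-s_jm_j\cdot z_i-s_j^2|z_i|^2/2$, up to a constant. The last two terms are bounded in absolute value by $\eta_j=s_j\Xi_j(|m_0|+C_1s_0)$, and

$$\sum_{j\le k}\eta_j\le C_1\delta+C_1^2\delta^2<1/2 .$$

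By (V1),

$$\Big|\log v_{k+1}-\log v_0-\sum_{j\le k}\log V^{(j)}\Big|\le2 .$$

This proves (6) for $k+1$, and it also gives the rate $\lambda$. The increments of $m_k$ are summable, and the limit lies in $A$. Finally, (6) gives $s_k\le C_1\delta=1/4$. □

**Lemma 2.** *For every $\delta>0$ there is $p_0=p_0(\delta,d,r)>0$ such that $\mathbb P((m_{k+1},v_{k+1})\in T_\delta\mid\mathcal F_k)\ge p_0$ for all $k\ge1$.*

*Proof.* Write $(m,v)$ for state $k$. By the definition of $v$, some hit of the previous step lies within $\sqrt d\,s$ of $m$. By convexity of $h$, a half-space through that hit is contained in $A$. Hence $A$ contains a ball of radius $4s$ whose center $y$ satisfies $|y-m|\le(\sqrt d+4)s$.

Write the next batch as $x_i=y+s\xi_i$. On $\{\max_i|\xi_i|\le3\}$, the joint density of the $\xi_i$ is bounded below by a constant depending only on $d$ and $r$. On this event all points are hits, $|z_i|\le C_0:=\sqrt d+7$, and

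$$\operatorname{dist}(m_{k+1},A^c)\ge s,\qquad |m_{k+1}|\le|y|+3s .$$

Put $\Lambda=s(|y|+s)$. Then $s(1+|m_{k+1}|)\le1+4\Lambda$. So the new state is in $T_\delta$ provided that

$$\sqrt{V(w,z)}\,(1+4\Lambda)\le\delta .\tag{7}$$

Choose a unit vector $u$ with $u\cdot y=|y|$. Suppose that $|\xi_1|\le1/4$ and $|\xi_i-2u|\le1/4$ for $i\ge2$. Then $|x_i|^2-|x_1|^2\ge3\Lambda$, so that $w_i\le e^{C_0^2/2-3\Lambda/2}$ for $i\ge2$. By (2), $V\le9re^{C_0^2/2-3\Lambda/2}$. Thus (7) holds if $\Lambda$ exceeds some $\Lambda_0(\delta,d,r)$.

If $\Lambda\le\Lambda_0$, require instead that $\max_i|\xi_i|\le\min\{1,\delta/(1+4\Lambda_0)\}$. Then (7) holds because $V\le\max_i|\xi_i|^2$. Both events have probability bounded below in terms of $\delta$, $d$ and $r$. □

### 3.1 Starting from Variance Scaling

Lemma 2 uses very unlikely batches, so from a well-tuned state collapse may take extremely long. From the starting point of ABJR it is immediate when $b$ is large. Their scale factors are $v(b)\sim2\sigma^{-2}\log b$ and $v(b)=\log^2b$, and the next result covers both.

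**Theorem 2.** *Fix $\mu$, $\Sigma$ and $r$ with $\lambda<0$. Start from $m_0=0$ and $v_0=v(b)$, where $v(b)/\log\log b\to\infty$. Then, as $b\nearrow\infty$,*

$$\mathbb P\big(v_k\le1/2\text{ for all }k\ge1\big)\to1 .$$

*On this event the tuned estimator has infinite variance, whatever the stopping rule.*

*Proof.* For large $b$ the convex set $K=A^c$ contains the unit ball. Its gauge $\|\cdot\|_K$ is then 1-Lipschitz and $A=\{\|x\|_K>1\}$. Hence $\operatorname{dist}(x,K)\ge\|x\|_K-1$.

Given which points of the first accepted batch are hits, the hits are i.i.d. $N(0,vI)$ conditioned on $A$. For a hit $x$, put $G=|x|^2/2v$ and $G^0=G/\|x\|_K^2$. The variable $G^0$ depends only on the direction of $x$. Given the direction, $G$ is Gamma$(a)$ conditioned to exceed $G^0$, so its density is at most 1 by (3).

Fix $\eta\in(0,1)$. With probability at least $1-r^2\eta$, every hit has $G\ge G^0+\eta$, and the values of $G$ are at least $\eta$ apart. Moreover, $\mathbb P(N(0,vI)\in A)\ge e^{-O(\log^2b)}$, whereas $\bar F(\log^4b)\le2^ae^{-(\log^4b)/2}$. So with probability tending to one, all hits have $G\le\log^4b$. On these events, every hit satisfies

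$$|x|^2\le2v\log^4b,\qquad\operatorname{dist}(x,K)\ge\sqrt{1+\eta/\log^4b}-1 .\tag{8}$$

The weights of the hits are proportional to $e^{-(v-1)G}$. If $x_*$ is the hit with the smallest $G$, then

$$dv_1+|m_1-x_*|^2=\sum_iw_i|x_i-x_*|^2\le8rv\,(\log b)^4\,e^{-(v-1)\eta}.$$

The right side tends to zero faster than every negative power of $v\log b$. Together with (8), this puts $(m_1,v_1)$ in $T_\delta$ for any fixed $\delta$ and all large $b$. Apply Lemma 1, and let $\eta$ and $\varepsilon$ tend to zero. The last assertion follows from Proposition 1. □

## 4 The Critical Sample Size

We first define $c_*$. For $g_1\ge\dots\ge g_n$, put

$$q(g)=\frac{\sum_ie^{2g_i}}{(\sum_ie^{g_i})^2}.$$

If $g_1,\dots,g_k$ are raised by a common amount, the derivative of $\log q$ is

$$2\left(\frac{\sum_{i\le k}e^{2g_i}}{\sum_ie^{2g_i}}-\frac{\sum_{i\le k}e^{g_i}}{\sum_ie^{g_i}}\right)\ge0 .$$

So $q$ is nondecreasing in each spacing $g_k-g_{k+1}$. In particular, appending a new smallest entry does not increase it.

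Let $\mathcal E_1,\mathcal E_2,\dots$ be independent standard exponentials and put $D_i=\sum_{j<i}\mathcal E_j/j$. For $\zeta\in(0,1)$ define

$$Q_n(\zeta)=q(-D_1/\zeta,\dots,-D_n/\zeta),\qquad\ell_n(\zeta)=\mathbb E\log(1-Q_n(\zeta)).$$

Then $Q_n$ decreases to a limit $Q$, and $\ell_2>-\infty$ because $1-Q_2\ge e^{-\mathcal E_1/\zeta}/2$. By monotone convergence, $\ell_n\uparrow\ell:=\mathbb E\log(1-Q)$.

We use two known facts (Pitman and Yor, 1997). The weights $P_i\propto e^{-D_i/\zeta}$ have the Poisson–Dirichlet law with parameters $(\zeta,0)$, and a size-biased pick from them is Beta$(1-\zeta,\zeta)$. Since $1-Q=\sum_iP_i(1-P_i)$, Jensen's inequality applied in both directions gives

$$\psi(\zeta)-\psi(1)\le\ell(\zeta)<\log\zeta ,\tag{9}$$

where $\psi$ is the digamma function.

The variable $Q(\zeta)$ is continuous and nonincreasing in $\zeta$. Hence

$$\Psi(\zeta)=\ell(\zeta)-\log(1-\zeta)$$

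is continuous and strictly increasing. By (9), $\Psi(1/2)<0$ and $\Psi(5/8)>-0.876+0.980>0$. Let $\zeta_*$ be the zero of $\Psi$, and set

$$\tau_*=\frac1{1-\zeta_*},\qquad I(\tau)=\frac{\tau-1-\log\tau}2,\qquad c_*=I(\tau_*).$$

Then $2<\tau_*<8/3$, so that $0.15<c_*<0.35$.

**Theorem 3.** *(i) If $2\le r\le(e/2)^{d/2}$, then $\lambda<0$.*

*(ii) Let $\varepsilon>0$. For all sufficiently large $d$, we have $\lambda<0$ whenever $2\le r\le e^{(c_*-\varepsilon)d}$, and $\lambda_*>0$ whenever $r\ge e^{(c_*+\varepsilon)d}$.*

*Proof.* Write $z_i=\sqrt{2G_i}\,U_i$, where $U_i$ is uniform on the sphere and independent of $G_i$. Let $G_{(1)}>G_{(2)}>\dots$ be the order statistics.

(i) With $p_i\propto e^{G_i}$, formula (2) gives

$$\mathbb E[V_\infty\mid G]=\frac1a\sum_ip_i(1-p_i)G_i .\tag{10}$$

We have $\partial p_i/\partial G_i=p_i(1-p_i)$. Integration by parts against the Gamma density gives $\mathbb E[G_if'(G_i)]=\mathbb E[(G_i-a)f(G_i)]$ for bounded smooth $f$ with bounded derivative. Therefore

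$$\mathbb EV_\infty=\frac1a\,\mathbb E\sum_ip_iG_i-1<\frac1a\,\mathbb EG_{(1)}-1 .$$

On the other hand,

$$\tfrac12\mathbb EG_{(1)}\le\log\big(r\,\mathbb Ee^{G_1/2}\big)=\log r+a\log2\le a .$$

Thus $\lambda\le\log\mathbb EV_\infty<0$.

(ii) We use Cramér's estimate $\bar F(\tau a)=e^{-dI(\tau)+o(d)}$ for $\tau>1$. We also use the following comparison. Transform an i.i.d. sample of size $n\ge2$ by its cumulative hazard function. The result is a standard exponential sample, whose spacings from the top are $\mathcal E_j/j$ (Rényi's representation). By the monotonicity of $q$:

- if the hazard rate is at least $\zeta$ over the range of the sample, then $q\le Q_n(\zeta)$;
- if it is at most $\zeta$ over that range, then $q\ge Q_n(\zeta)\ge Q(\zeta)$.

*Small samples.* Let $r\le e^{cd}$ with $0<c<c_*$. Choose $\tau\in(1,\tau_*)$ with $I(\tau)>c$, and then $\zeta\in(1-1/\tau,\zeta_*)$. Uniformly in $r$, we have $r\bar F(\tau a)\to0$. Hence

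$$\mathbb P(G_{(1)}\le\tau a)\to1,\qquad\mathbb EG_{(1)}\le\tau a+\frac{r\bar F(\tau a)}{\chi(\tau a)}=\tau a+o(1).$$

By (3), $\chi\le\zeta$ on $(0,\tau a]$ for large $d$. The right side of (10) is at most $(1-q)G_{(1)}/a$. Jensen's inequality and the comparison give

$$\lambda\le\log\frac{\mathbb EG_{(1)}}a+\mathbb E\big[\log(1-Q(\zeta));\,G_{(1)}\le\tau a\big]\le\log\tau+\ell(\zeta)+o(1).$$

This is negative for large $d$, because $\log\tau+\ell(\zeta)<\Psi(\zeta)<0$.

*Large samples.* Let $r\ge e^{cd}$ with $c>c_*$, and let $t\in[0,\infty]$. All estimates below are uniform in $r$ and $t$. Choose $\tau_*<\tau<\tau_1$ with $I(\tau_1)<c$, and put $\zeta=1-1/\tau$. Since $\Psi(\zeta)>0$, we can fix $n_0\ge2$ with

$$\log\tau+\ell_{n_0}(\zeta)>0 .\tag{11}$$

Call $i$ a hit if $z_{i,1}>-t$. Given $G_i=g$, this has a probability $\pi(g)\in[1/2,1]$ that is nonincreasing in $g$.

Put $g_0=\tau a$, and define $g_1$ by $r\bar F(g_1)=\log^2r$. For large $d$ we have $g_1\ge\tau_1a$. We also have $g_1\ge\frac12\log r$, because $\bar F(g)\ge e^{-g}$. Let $\Omega$ be the event that at least $n_0$ hits have $G_i>g_1$. By Chernoff's bound, $\mathbb P(\Omega^c)\le e^{-(\log^2r)/16}$ for large $d$.

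By (V2), the second moment of $\log V_t$ on the event of at least two hits is bounded by a fixed power of $r$. By the Cauchy–Schwarz inequality, the contribution of $\Omega^c$ is $o(1)$. In view of (11), it suffices to prove that

$$\mathbb E[\log V_t;\,\Omega]\ge\log\tau+\ell_{n_0}(\zeta)-o(1).\tag{12}$$

Let $J$ be the set of hits with $G_i>g_0$. Let $p$ now denote the weights restricted to $J$ and renormalized, and put $q=\sum_{i\in J}p_i^2$. With $W=\sum_ie^{G_i}\mathbb I(G_i\le g_0)$, the first expression in (2) shows that, on $\Omega$,

$$V_t\ge\frac{V(p,z)}{1+We^{-g_1}} .$$

The denominator is negligible. Indeed $\mathbb EW=rg_0^a/\Gamma(a+1)$, while $\chi\le1$ gives $g_1^{a-1}e^{-g_1}/\Gamma(a)\le r^{-1}\log^2r$. Hence

$$\mathbb E\log(1+We^{-g_1})\le\tau\Big(\frac{g_0}{g_1}\Big)^{a-1}\log^2r\le4\tau g_0^2\Big(\frac\tau{\tau_1}\Big)^{a-3}\to0 .$$

For $i,j\in J$ we have

$$|z_i-z_j|^2\ge|z_i||z_j||U_i-U_j|^2\ge4g_0(1-U_i\cdot U_j).$$

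By (2) and the concavity of the logarithm,

$$\log V(p,z)\ge\log\tau+\log(1-q)+\sum_{i\ne j}\frac{p_ip_j}{1-q}\log(1-U_i\cdot U_j).\tag{13}$$

Given all radii and hit indicators, the directions $U_i$, $i\in J$, are independent, with densities at most 2 relative to the uniform law. The conditional mean of the last sum is therefore at least $-4\,\mathbb E|\log(1-U\cdot U')|$, where $U,U'$ are independent and uniform. This tends to zero, since $U\cdot U'$ has density proportional to $(1-y^2)^{(d-3)/2}$.

Given $J$, the variables $G_i$, $i\in J$, are i.i.d. with density proportional to $\pi(g)g^{a-1}e^{-g}$ on $(g_0,\infty)$. Because $\pi$ is nonincreasing, their hazard rate is at least $\chi(g)\ge1-a/g_0=\zeta$. The comparison yields

$$\mathbb E[\log(1-q);\,\Omega]\ge\mathbb E[\log(1-q);\,|J|\ge n_0]\ge\ell_{n_0}(\zeta).$$

Inserting these bounds in (13) proves (12). □

**Remark 1.** A common safeguard is to move the parameters only a fixed fraction $\beta\in(0,1)$ of the way to their updates. The proof of Lemma 1 is unchanged, with $\lambda$ replaced by $\mathbb E\log(1-\beta+\beta V_\infty)$. For $r\le(e/2)^{d/2}$ this is still negative, since $\mathbb EV_\infty<1$. So smoothing does not remove the trap $T_\delta$. We do not claim that the smoothed chain enters it almost surely.

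## 5 Efficiency with Unlimited Samples

As $r\to\infty$, one step from any state converges almost surely to the CE optimum

$$m(b)=\mathbb E[x\mid A],\qquad v^{\rm CE}(b)=\frac1d\,\mathbb E\big[|x-m(b)|^2\mid A\big].$$

Fix a floor $\underline v\ge0$, and let $Z_b$ be the estimator with mean $m(b)$ and scale $\max\{v^{\rm CE}(b),\underline v\}$. The unconstrained method has $\underline v=0$, and the constraint $\theta\ge0$ corresponds to $\underline v=1$. Call an index $j$ *dominant* if $\sigma_j=\sigma$ and $\mu_j$ is largest among the indices with that variance.

**Theorem 4.** *Let $d\ge3$, and fix $\mu$ and $\Sigma$. If there are several dominant indices, then $Z_b$ is asymptotically optimal. If 1 is the only dominant index, put $\kappa=1/(2\max\{1-1/d,\underline v\}-1)$. Then*

$$\lim_{b\to\infty}\frac{\log\mathbb EZ_b^2}{\log\alpha(b)}=\gamma:=2\min_{1\le j\le d}\left\{\frac{(\sigma/\sigma_j+\kappa\rho_{1j})_+^2}{1+\kappa}-\kappa\right\}.\tag{14}$$

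*In that case $Z_b$ is asymptotically optimal if and only if*

$$\sigma/\sigma_j-1\ge\kappa(1-\rho_{1j})\quad\text{for all }j\ne1 .\tag{15}$$

*Proof.* Let 1 be dominant. Put $R=(\log b-\mu_1)/\sigma$, $H_j=\{X_j>b\}$ and $u_j=L_j/\sigma_j$. We first need a quantitative form of the one-big-jump principle of Asmussen and Rojas-Nandayapa (2008); sharper forms are in Kortschak and Hashorva (2014). For small $\varepsilon>0$, each of the following events has probability $O(b^{-c}\,\mathbb P(H_1))$ for some $c>0$:

- $H_j$, for $j$ not dominant, by Mills' ratio;
- $\{X_i>b^{1-\varepsilon},\,X_j>b^{1-\varepsilon}\}$ for $i\ne j$, because $\mathbb V\mathrm{ar}(Y_i+Y_j)<4\sigma^2$;
- $\{b-db^{1-\varepsilon}<X_j\le b\}$, by the form of the normal density.

Outside these events, $A$ occurs exactly when one, and only one, dominant $H_j$ occurs. Hence $\mathbb P(\cdot\mid A)$ is within $O(b^{-c})$, in total variation, of the uniform mixture of the laws $\mathbb P(\cdot\mid H_j)$ with $j$ dominant.

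Both laws have density at most $1/\mathbb P(H_1)$ relative to the standard normal law, so both give $\mathbb E|x|^4=O(R^4)$. By the Cauchy–Schwarz inequality, their means and covariances differ by $o(1)$. Given a dominant $H_j$, the component of $x$ along $u_j$ is $R+o(1)$ in $L^2$, and the orthogonal components are standard normal. Therefore:

- with one dominant index, $m(b)=Ru_1+o(1)$ and $v^{\rm CE}(b)\to1-1/d$;
- with several, $|m(b)|=O(R)$ and $v^{\rm CE}(b)=\Theta(R^2)$, since the $u_j$ are distinct.

Now apply (1), together with the inclusions $H_j\subset A\subset\bigcup_i\{X_i>b/d\}$. Under the Gaussian law in (1), $Y_j$ has mean $\mu_j-\kappa L_j\cdot m(b)$ and variance $\sigma_j^2(1+\kappa)/2$. With one dominant index this gives

$$R^{-2}\log\mathbb EZ_b^2\to\kappa-\min_j\frac{(\sigma/\sigma_j+\kappa\rho_{1j})_+^2}{1+\kappa}.$$

With several, the parameter $\kappa$ in (1) is $O(R^{-2})$, and the limit is $-1$. Since $R^{-2}\log\alpha(b)\to-1/2$, the first two assertions follow. The term $j=1$ in the minimum in (14) equals 1, which gives (15). □

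**Remark 2.** The mechanism behind (14) is that of Glasserman and Wang (1997): the sampler neglects a less likely route to the event. As Bai, Huang, Lam and Zhao (2021) explain, such an estimator can still be accurate with high probability. What Theorem 4 adds is the exact range of models in which CE produces this situation. With repeated dominant marginals, the distance between the routes keeps the fitted scale large. With a single one, the fitted scale forgets the inflation altogether.

## 6 Examples

The three models of ABJR have $d=10$, $\mu_i=i-10$, $\sigma_i^2=i$ and a common correlation $\rho$. There is one dominant index, and the minimum in (14) is attained at the component with variance 9. The table evaluates (14) and (15); no simulation is involved.

| $\rho$ | $\gamma$, no floor | $\gamma$, floor $\underline v=1$ | Least floor giving $\gamma=2$ |
|---|---|---|---|
| 0 | −1.51 | −0.89 | 9.74 |
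| 0.4 | −0.35 | 0.11 | 6.05 |
| 0.9 | 1.72 | 1.82 | 1.42 |

Exact CE tuning loses asymptotic optimality in all three models. In the first two, the second moment of the unconstrained estimator tends to infinity while $\alpha(b)$ tends to zero. A constant floor on the scale restores optimality, and any positive floor also prevents collapse. These are limits as $b\nearrow\infty$, so they do not contradict the gains that ABJR observed at moderate thresholds.

Their sample size $r=100{,}000$ is far above $e^{c_*d}$ when $d=10$. By Theorems 1 and 3, however, Algorithm 1 with the same sample size collapses almost surely for every portfolio of at least 76 assets. With 200 assets it collapses for every $r\le2\times10^{13}$.

We leave open whether the chain has a stationary law above the critical sample size. We have also not treated the CE iteration for the residual probability in Section 4.1 of ABJR, whose event does not have a convex complement.
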